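# On Stabilizing Disjunctive and Conjunctive Actuator Uncertainty: An Exact Phase Condition for Sampled State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disjunctive and conjunctive uncertainty classes confine the scaled relative graph (SRG) of a system to a union or an intersection of disks. We ask when such a class can be stabilized by any controller. The plant is linear, stabilizable and not asymptotically stable, the uncertainty acts at its input, and a controller is any causal map from noisy state samples to input waveforms. For finite unions of disk intersections with nonempty interiors, we prove that a uniform finite gain is achievable if and only if $\gamma\sin\theta<1$. Here $\theta$ is the largest angle between a point of the region and the real axis, and $\gamma$ is a minimum-energy index of the plant. In particular, a finite union of disks is stabilizable as soon as each disk is. A self-tuning regulator with one parameter reaches this limit. Linear controllers reach it for conjunctive classes, but in general not for disjunctive ones. When the disks share a point and the sampled input operator has rank one, we determine the exact limit for linear and for incrementally stabilizing controllers. It is strictly worse unless the union is a disk or contains the origin.

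## I. Introduction

Integral quadratic constraints (IQCs) [1] and scaled relative graphs (SRGs) [2], [3] describe an uncertain system through energy relations between its inputs and outputs. Van den Eijnden, Chen and Khong [4] recently connected the two descriptions by means of *disjunctive* and *conjunctive* classes. Each pair of trajectories of a disjunctive system satisfies at least one constraint from a list, while a conjunctive system satisfies them all. Their converse theorem [4, Theorem 7] concerns a given linear time-invariant (LTI) system in feedback with a disjunctive class. Exact frequency-wise tests for LTI uncertainty appear in [5]. These results assess a controller that has already been chosen. They do not say whether a suitable controller exists.

For a single constraint, existence is well understood. Nonlinear control gives no advantage against one ball of unmodeled dynamics [6]; see [7] for the corresponding question with IQCs. For a single-input discrete-time plant, the largest admissible actuator sector is set by the product of the unstable poles [8], [9].

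Unions are different, because a controller can try to learn which constraint is active. Nonlinear and switching feedback are the classical tools for large model sets [10], [11], and nonlinear dynamic feedback can be unavoidable [12]. Minimax adaptive controllers achieve finite gain for unknown input signs, finite model sets and unknown input vectors [13]–[15]. The small-gain theorem then gives them some tolerance to unmodeled dynamics. To our knowledge, it has not been determined whether the *full* tolerance of each individual constraint survives in a disjunction. One obstacle is that a disjunctive system need not obey any fixed constraint, so there may be nothing to identify. Another is that a finite gain must hold during transients in which the newest data outweigh the whole past.

We resolve this question for actuator uncertainty under sampled state feedback. The exact condition is
$$\gamma\sin\theta<1,$$
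for disjunctive regions, conjunctive regions with interior, and their finite unions. Only the phase of the region enters. The number of disks, the spread of their gains and their signs play no role. Sufficiency rests on a logarithmic potential, which shows that learning the actuator gain costs no stability margin.

Our second result describes when nonlinearity is needed. Conjunctive classes can be handled by linear control. For disks with a common point and a rank-one input operator, linear and incrementally stabilizing controllers obey a stricter condition, given by a conformal invariant of the union. Already for two disks and a first-order plant, the admissible sampling periods in the two problems can differ by an arbitrarily large factor.

Section II describes the feedback loop, and Section III introduces $\theta$ and $\gamma$. The stabilizability condition is proved in Section IV. Section V treats linear and incrementally stabilizing controllers, and Section VI closes with open cases.

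## II. Notation and Preliminaries

We write $\mathbb D$ for the open unit disk. By a *disk* we otherwise mean $D(c,r):=\{z\in\mathbb C: |z-c|\le r\}$ with $c\in\mathbb R$ and $r>0$. The adjoint and pseudoinverse of a finite-rank operator $B$ are $B^*$ and $B^\dagger$.

We use von Neumann's inequality [16] in the following form. If $T$ is a Hilbert-space operator with $\|T\|\le R$, and $f$ is analytic near $\{|\zeta|\le R\}$, then $\|f(T)\|\le\max_{|\zeta|\le R}|f(\zeta)|$.

### A. Signal Spaces

Fix a sampling period $h>0$ and let $\mathcal U:=\mathcal L_2([0,h);\mathbb R^n)$. A signal $u\in\mathcal L_{2e}^n$ is identified with the sequence $u_k:=u(kh+\cdot)\in\mathcal U$, so that $\mathcal L_2^n=\ell_2(\mathcal U)$. The norm of one sample is $|\cdot|$, the norm of a sequence is $\|\cdot\|$, and $\|u\|_k^2:=\sum_{i<k}|u_i|^2$. A *window* is a finite set of consecutive sample indices.

### B. Systems

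Sampling the plant $\dot x=A_cx+B_cv$ gives $x_{k+1}=Ax_k+Bv_k$, where
$$A=e^{A_ch},\qquad Bv=\int_0^he^{A_c(h-t)}B_cv(t)\,dt .$$
Throughout, *$(A,B)$ is stabilizable and $A$ has spectral radius at least one*. This holds when $(A_c,B_c)$ is stabilizable and $A_c$ is not Hurwitz.

An *actuator* is a causal map $\Delta:\mathcal L_{2e}^n\to\mathcal L_{2e}^n$ with $\Delta(0)=0$ that maps $\mathcal L_2^n$ into itself. It may be nonlinear, dynamic and time-varying.

All statements and proofs also apply to discrete-time plants and actuators, with $\mathcal U=\mathbb R^n$.

### C. Feedback Systems and Stability

A *controller* is any sequence of maps $(y_0,\dots,y_k)\mapsto u_k\in\mathcal U$. The loop is
$$x_{k+1}=Ax_k+Bv_k+d^x_k,\qquad v=\Delta(u+d^u),\qquad y_k=x_k+d^y_k, \tag{1}$$
with $x_0=0$ and square-summable disturbances $d=(d^x,d^u,d^y)$. It has a unique solution, obtained recursively.

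**Definition 1.** A controller *robustly stabilizes* a class of actuators if there is $G<\infty$ such that $\|(x,u)\|\le G\|d\|$ for all $d$ and all $\Delta$ in the class. It does so *incrementally* if the bound also holds for differences of two trajectories with the same $\Delta$.

For the classes below, $\|v\|$ is at most a constant times $\|u+d^u\|$. The bound therefore extends to $v$ and to the state between samples.

## III. SRG Regions and the Plant Index

### A. Disjunctive and Conjunctive Regions

A pair $(u,v)$ with $u\ne0$ *generates* the points $z,\bar z$ given by
$$\operatorname{Re}z=\frac{\langle u,v\rangle}{\|u\|^2},\qquad |z|=\frac{\|v\|}{\|u\|}.$$
In particular, we let $v=0$ generate $z=0$. The set $\mathrm{SRG}(\Delta)$ consists of the points generated by $(u-u',\Delta(u)-\Delta(u'))$ for distinct $u,u'\in\mathcal L_2^n$. For a nonempty compact set $\mathcal S$, symmetric about the real axis, $\mathcal H_{\rm SRG}(\mathcal S)$ is the class of actuators with $\mathrm{SRG}(\Delta)\subseteq\mathcal S$.

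Each disk represents a quadratic constraint, since
$$z\in D(c,r)\iff\|v-cu\|\le r\|u\|. \tag{2}$$
A finite union of disks is called a *disjunctive region*. A nonempty intersection of one or more disks, possibly infinitely many, is called a *conjunctive region*. For finite families, [4, Lemma 1] identifies the resulting classes with IQC classes.

**Definition 2.** The *phase* $\theta(\mathcal S)\in[0,\pi/2]$ is given by
$$\sin\theta(\mathcal S):=\max_{z\in\mathcal S}\frac{|\operatorname{Im}z|}{|z|}$$
if $0\notin\mathcal S$, and by $\theta(\mathcal S):=\pi/2$ otherwise.

For a disk that avoids the origin, $\sin\theta=r/|c|$.

### B. The Minimum-Energy Index

Let $V(x_0)=x_0^\top Px_0$ be the infimum of $\|v\|^2$ over the inputs for which $x_{k+1}=Ax_k+Bv_k$ has a square-summable solution starting at $x_0$. Define
$$\gamma:=\big(1+\|B^*PB\|\big)^{1/2}.$$
If $B$ has rank one, the classical minimum-energy formula (see [8], [9]) gives
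$$\gamma=\prod_{\lambda}\max\{1,|\lambda|\}, \tag{3}$$
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. This covers single-input discrete-time plants. It also covers $\dot x=px+v$ with $p\ge0$, for which $\gamma=e^{ph}$.

We need some standard linear-quadratic facts. For $\kappa>0$, let $V_\kappa(x)=x^\top P_\kappa x$ be the optimal cost for $\sum_k(|v_k|^2+\kappa|x_k|^2)$. Then $V_\kappa(x)\ge V(x)+\kappa|x|^2$, and $P_\kappa\to P$ as $\kappa\to0$. The optimal $i$-step costs $V_\kappa^{(i)}$, with $V_\kappa^{(0)}=0$, increase to $V_\kappa$. The optimal feedback $F$ takes values in $\operatorname{ran}B^*$ and satisfies
$$V_\kappa(Ax+Bv)-V_\kappa(x)+|v|^2+\kappa|x|^2=\langle v-Fx,(I+B^*P_\kappa B)(v-Fx)\rangle. \tag{4}$$

**Lemma 1.** *Let $0<s<1/\gamma$. There exist a positive definite quadratic form $W$, a linear map $K$ with values in $\operatorname{ran}B^*$, and $\mu,\epsilon>0$ such that, for all $x,v,\eta$,*
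$$W(Ax+Bv+\eta)-W(x)\le|v-Kx|^2+\mu^2|\eta|^2-s^2|Kx|^2-\epsilon|x|^2. \tag{5}$$
*In particular, $W(x)\ge s^2|Kx|^2$.*

*Proof.* Choose $\kappa,\delta>0$ with $\|I+B^*P_\kappa B\|\le s^{-2}-\delta$, and set $K:=F/(1-s^2)$. Expanding both sides verifies
$$s^{-2}|v-Fx|^2-|v|^2=(s^{-2}-1)\big(|v-Kx|^2-s^2|Kx|^2\big).$$
By (4), $V_\kappa(Ax+Bv)-V_\kappa(x)$ is at most this quantity minus $\kappa|x|^2+\delta|v-Fx|^2$. The subtracted form is positive definite in $(x,v)$, so half of it dominates $tV_\kappa(Ax+Bv)$ for small $t>0$. Now use
$$V_\kappa(Ax+Bv+\eta)\le(1+t)V_\kappa(Ax+Bv)+(1+t^{-1})V_\kappa(\eta)$$
and put $W:=V_\kappa/(s^{-2}-1)$. The last assertion follows by taking $v=Kx$ and $\eta=0$. ∎

## IV. Exact Stabilizability Conditions

**Question.** *For which disjunctive and conjunctive regions $\mathcal S$ does some controller robustly stabilize $\mathcal H_{\rm SRG}(\mathcal S)$?*

We first construct a controller and then show that no controller does better.

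### A. A Self-Tuning Controller

Suppose $\gamma\sin\theta(\mathcal S)<1$. Fix $s$ with $\sin\theta(\mathcal S)<s<1/\gamma$, and take $W,K,\mu,\epsilon$ from Lemma 1. Put
$$\rho_-:=\min_{z\in\mathcal S}|\operatorname{Re}z|>0,\qquad\rho_+:=\max_{z\in\mathcal S}|z|,\qquad m_-:=\frac{\rho_-}{8\rho_+^2},\qquad m_+:=\frac2{\rho_-}.$$

Set $y_{-1}=0$ and $u_{-1}=0$. Once $y_{i+1}$ is available, the controller computes
$$q_i:=\Big(B^\dagger(y_{i+1}-Ay_i),\ \ \mu(I-BB^\dagger)(y_{i+1}-Ay_i)\Big),\qquad i\ge-1.$$
The first component is the apparent actuator output. The second is the part of the motion that no input explains. We identify $u\in\mathcal U$ with $(u,0)$ and define
$$\alpha_k:=\sum_{i=-1}^{k-1}|u_i|^2,\qquad\beta_k:=\sum_{i=-1}^{k-1}\langle u_i,q_i\rangle,\qquad\sigma_k:=\sum_{i=-1}^{k-1}|q_i|^2.$$
The control law is
$$u_k=m_kKy_k,\qquad m_k:=\begin{cases}\beta_k/\sigma_k,&\text{if }\sigma_k>0\text{ and }m_-\le|\beta_k|/\sigma_k\le m_+,\\ m_-,&\text{otherwise.}\end{cases} \tag{6}$$

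This is a finite-dimensional self-tuning regulator in the tradition of [17]. The ratio $\beta_k/\sigma_k$ minimizes $\sum_{i<k}|u_i-mq_i|^2$, so it estimates the *inverse* actuator gain. The next lemma, on which the analysis rests, depends on regressing in this direction.

**Lemma 2.** *Let $w,q$ be vectors in a real Hilbert space, let $\alpha,\sigma>0$ and $\beta\neq0$, and put $u:=(\beta/\sigma)w$. Define*
$$\alpha^+:=\alpha+|u|^2,\qquad\beta^+:=\beta+\langle u,q\rangle,\qquad\sigma^+:=\sigma+|q|^2,$$
$$\chi:=\frac{\beta^2}{\alpha\sigma},\qquad\chi^+:=\frac{(\beta^+)^2}{\alpha^+\sigma^+},\qquad\omega:=\frac{|w|^2}{\sigma}.$$
*Suppose $\beta^+\ne0$, and let the numbers $W,W^+$ satisfy $W\ge s^2|w|^2$ and $W^+\le W-s^2|w|^2+|q-w|^2$. Then $\alpha^+=\alpha(1+\chi\omega)$ and*
$$\frac{W^+}{\sigma^+}+\ln\chi^+\le\frac W\sigma+\ln\chi-\big(s^2-1+\chi^+\big)\,\omega. \tag{7}$$

*Proof.* We have $|u|^2=\alpha\chi\omega$, which gives the formula for $\alpha^+$. Since $\beta^+=(\beta/\sigma)(\sigma+\langle w,q\rangle)$, it follows that
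$$\frac{\chi^+}{\chi}+\chi^+\omega=\frac{(\sigma+\langle w,q\rangle)^2}{\sigma\sigma^+}.$$
By the Cauchy–Schwarz inequality,
$$(\sigma+|w|^2)\sigma^+-(\sigma+\langle w,q\rangle)^2=\sigma|q-w|^2+|w|^2|q|^2-\langle w,q\rangle^2\ge\sigma|q-w|^2.$$
Dividing by $\sigma\sigma^+$ and using $1-t\le-\ln t$ yields
$$\frac{|q-w|^2}{\sigma^+}\le(1-\chi^+)\omega+1-\frac{\chi^+}\chi\le(1-\chi^+)\omega-\ln\frac{\chi^+}{\chi}.$$
Finally, $(W-s^2|w|^2)/\sigma^+\le W/\sigma-s^2\omega$, because the numerator is nonnegative and $\sigma^+\ge\sigma$. Adding the last two inequalities proves (7). ∎

In the closed loop, $1-\chi$ is the squared sine of the angle between the past commands and the past apparent outputs. The potential in (7) thus decreases whenever this sine stays below $s$, however fast the signals grow.

**Theorem 1.** *Let $\mathcal S$ be compact and symmetric about the real axis. If $\gamma\sin\theta(\mathcal S)<1$, then the controller (6) robustly stabilizes $\mathcal H_{\rm SRG}(\mathcal S)$.*

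*Proof.* The letter $C$ denotes constants independent of $\Delta$, $d$ and $k$. Write $w_k:=Ky_k$ and $W_k:=W(y_k)$. Apply (5) with $x=y_k$ and $(v,\mu\eta)=q_k$. This gives
$$W_{k+1}\le W_k-s^2|w_k|^2+|q_k-w_k|^2-\epsilon|y_k|^2,\qquad W_k\ge s^2|w_k|^2. \tag{8}$$
Summing from index $-1$ and using $|w_i|\le|u_i|/m_-$, we obtain
$$W_k+\epsilon\|y\|_k^2\le2\sigma_k+2\alpha_k/m_-^2. \tag{9}$$

*Step 1: The data inherit the phase bound.* Let $E:=B^\dagger B$ be the orthogonal projection onto $\operatorname{ran}B^*$. Put $v^0:=\Delta(u)$ and $v^0_{-1}:=0$. The actuator is causal and has incremental gain at most $\rho_+$, so $\|v-v^0\|\le\rho_+\|d^u\|$. By (1),
$$q_i=(Ev_i^0,0)+\tilde q_i,\qquad\|\tilde q\|\le C\|d\|.$$

Suppose $\alpha_k>0$. Let $\bar u$ be the truncation of $u$ to the indices $i<k$, and let $(\bar u,\Delta(\bar u))$ generate $z\in\mathcal S$. Causality and $Eu_i=u_i$ give
$$\sum_{i<k}\langle u_i,Ev_i^0\rangle=\alpha_k\operatorname{Re}z,\qquad\|Ev^0\|_k\le|z|\sqrt{\alpha_k}.$$
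Consequently,
$$|\beta_k|\ge\alpha_k|\operatorname{Re}z|-C\sqrt{\alpha_k}\,\|d\|,\qquad\sqrt{\sigma_k}\le|z|\sqrt{\alpha_k}+C\|d\|. \tag{10}$$
If $\alpha_k=0$, then $v^0$ vanishes before $k$. In both cases $\sigma_k\le C(\alpha_k+\|d\|^2)$. By (8) and (9),
$$|u_k|^2+\|y\|_k^2\le C(\alpha_k+\|d\|^2). \tag{11}$$

Put $\delta:=(s^2-\sin^2\theta(\mathcal S))/2$. By (10), there is a constant $R$ such that $\alpha_k>R\|d\|^2$ implies
$$\chi_k:=\frac{\beta_k^2}{\alpha_k\sigma_k}\ge1-s^2+\delta,\qquad|\beta_k|\ge\tfrac12\rho_-\alpha_k,\qquad\sigma_k\le4\rho_+^2\alpha_k. \tag{12}$$
Together with $\beta_k^2\le\alpha_k\sigma_k$, these bounds give $m_-\le|\beta_k|/\sigma_k\le m_+$ and $\alpha_k/\sigma_k\le m_+^2$. At such times, therefore, $m_k=\beta_k/\sigma_k$, and (9) gives $W_k/\sigma_k\le2+2m_+^2/m_-^2$.

*Step 2: The remaining growth is bounded.* By (11), it suffices to show $\sup_k\alpha_k\le C\|d\|^2$. We may assume there is a first index $k_0\geq 1$ with $\alpha_{k_0}>R\|d\|^2$. Applying (11) at $k_0-1$ shows that $\alpha_{k_0}\le C\|d\|^2$.

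Since $\alpha_k$ is nondecreasing, (12) holds for all $k\ge k_0$. Lemma 2 applies at each of these times, with $\omega_k:=|w_k|^2/\sigma_k$. Summing (7) gives
$$\delta\sum_{k\ge k_0}\omega_k\le2+\frac{2m_+^2}{m_-^2}-\ln(1-s^2).$$
Finally, $\alpha_{k+1}\le\alpha_k(1+\omega_k)$ for $k\ge k_0$. Hence
$$\sup_k\alpha_k\le\alpha_{k_0}\exp\Big(\sum_{k\ge k_0}\omega_k\Big)\le C\|d\|^2.\qquad∎$$

### B. Converse Result

The converse requires a causal actuator that satisfies several constraints at once and nearly reproduces a prescribed trajectory. We combine a Riemann map with the window-shifting device from the converse theory of time-varying uncertainty [18], [19].

**Lemma 3.** *Let $z=c+jr$ be an interior point of a conjunctive region $\mathcal C$. There is $C_z<\infty$ with the following property. Take any finite number of disjoint windows in increasing order, and an orthonormal pair $e_\ell,e'_\ell$ supported in each. Then some linear $\Delta\in\mathcal H_{\rm SRG}(\mathcal C)$ equals $cI$ on the orthogonal complement of these vectors and satisfies*
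$$\Big\|\Delta\sum_\ell e_\ell-\sum_\ell(ce_\ell+re'_\ell)\Big\|\le C_z.$$

*Proof.* The interior of $\mathcal C$ is bounded, convex and symmetric, so it contains $c$. Let $\varphi(\zeta)=\sum_i\varphi_i\zeta^i$ map $\mathbb D$ conformally onto it, with $\varphi(0)=c$ and $\varphi'(0)>0$. By uniqueness, the coefficients are real. Put $\zeta_0:=\varphi^{-1}(z)$.

Identify each plane $\operatorname{span}(e_\ell,e'_\ell)$ with $\mathbb C$ through $e_\ell\leftrightarrow1$ and $e'_\ell\leftrightarrow j$. Let $U$ map each plane to the next by multiplication by $\zeta_0$. Let $U$ vanish on the last plane and on the complement of all the planes. Then $U$ is causal and $\|U\|\le|\zeta_0|<1$.

The operator $\Delta:=\varphi(U)$ is causal, and so extends to $\mathcal L_{2e}^n$. Von Neumann's inequality gives $\|\Delta-c'I\|\le r'$ for every disk $D(c',r')\supseteq\mathcal C$. By (2), $\Delta\in\mathcal H_{\rm SRG}(\mathcal C)$.

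The component of $\Delta\sum_\ell e_\ell$ in the $\ell$-th plane is $\sum_{i<\ell}\varphi_i\zeta_0^i$. The coefficients $\varphi_i$ are bounded, so this differs from $z$ by $O(|\zeta_0|^\ell)$. These errors are square-summable. ∎

**Theorem 2.** *Let $\mathcal C$ be a conjunctive region with nonempty interior. If some controller robustly stabilizes the linear members of $\mathcal H_{\rm SRG}(\mathcal C)$, then $\gamma\sin\theta(\mathcal C)<1$.*

*Proof.* Suppose a controller has gain $G$ while $\gamma\sin\theta(\mathcal C)\ge1$. Put $G_1:=G\|B\|$.

The actuator $\Delta=0$ cannot be stabilized, so $0\notin\mathcal C$. Being convex and symmetric, $\mathcal C$ then avoids the imaginary axis. Hence $\sin\theta(\mathcal C)<1$, and $b:=\gamma^2-1$ is positive. A point $c+jr\in\mathcal C$ of maximal phase satisfies $br^2\ge c^2$. Moving it vertically toward the real axis gives a point of $\mathcal C$ with equality. The interior is dense in $\mathcal C$, so for any $\delta\in(0,1/2)$ we can fix an interior point $z=c+jr$ with
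$$\big|\,r\sqrt b/|c|-1\,\big|<\delta. \tag{13}$$

Choose a unit vector $g\in\mathcal U$ with $V(Bg)=b$, and put $\kappa:=\delta^3b/G_1^2$. Since $V_\kappa(Bg)>b$, there is $N\ge3$ such that
$$\sum_{i<N}V_\kappa^{(i)}(Bg)\ge bN,\qquad\frac{|c|}{\sqrt\kappa}\le\delta\sqrt N. \tag{14}$$

*Step 1: Forcing control effort.* Run (1) with $\Delta=cI$, $d^u=0$, $d^y=0$ and $d^x=B\xi$. Here $\xi_k=\pm g$ on the first $J$ windows of length $N$, and $\xi_k=0$ afterwards.

To choose the signs, index one window by $k=0,\dots,N-1$ and set
$$\Psi_k:=V_\kappa^{(N-k)}(x_k)-\kappa\Big(\sum_{0\le i<k}\langle u_i,\xi_i\rangle\Big)^2,\qquad 0\le k\le N.$$
The command $u_k$ does not depend on $\xi_k$. Select the sign of $\xi_k$ that maximizes $\Psi_{k+1}$. The maximum is at least the average over both signs, in which the cross terms cancel. The Bellman inequality therefore gives
$$\Psi_{k+1}\ge\Psi_k+V_\kappa^{(N-k-1)}(Bg)-(c^2+\kappa)|u_k|^2-\kappa|x_k|^2.$$
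Let a superscript $\ell$ denote restriction to the $\ell$-th window. Summing over that window, and using $\Psi_0\ge0$ and (14), we obtain
$$bN+\kappa\langle u^\ell,\xi^\ell\rangle^2\le c^2\|u^\ell\|^2+\kappa\|(x^\ell,u^\ell)\|^2. \tag{15}$$

The gain bound gives $\|(x,u)\|^2\le G_1^2JN$. Call a window *good* if $\|(x^\ell,u^\ell)\|^2\le G_1^2N/\delta^2$. All but at most $\delta^2J$ windows are good. In a good window, the last term of (15) is at most $\delta bN$, so
$$\|u^\ell\|\ge a:=(1-\delta)\frac{\sqrt{bN}}{|c|},\qquad\frac{|\langle u^\ell,\xi^\ell\rangle|}{\|u^\ell\|}\le\frac{|c|}{\sqrt\kappa}\le\delta\sqrt N. \tag{16}$$

*Step 2: Letting the actuator produce the disturbance.* In each good window, let $e'_\ell$ be the normalized component of $\xi^\ell$ orthogonal to $u^\ell$. Since $\|\xi^\ell\|=\sqrt N$, (16) and (13) give
$$\|\xi^\ell-\sqrt Ne'_\ell\|\le2\delta\sqrt N,\qquad|ar-\sqrt N|\le2\delta\sqrt N.$$
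Choose a unit vector $e_\ell\perp e'_\ell$ in the same window with $\langle u^\ell,e_\ell\rangle=a$. This is possible because $u^\ell\perp e'_\ell$, $\|u^\ell\|\ge a$ and $N\ge3$.

Apply Lemma 3 to these pairs. The signal $u-a\sum_\ell e_\ell$ is orthogonal to all of them, so the resulting actuator satisfies $\|\Delta u-cu-ar\sum_\ell e'_\ell\|\le aC_z$. The part of $\xi$ outside the good windows has norm at most $\delta\sqrt{JN}$. For large $J$, therefore,
$$\|cu+\xi-\Delta u\|\le5\delta\sqrt{JN}+aC_z\le6\delta\sqrt{JN}.$$

The same pair $(x,u)$ solves (1) with this new actuator and the disturbance $d^x=B(cu+\xi-\Delta u)$. A second use of the gain bound gives
$$\sqrt{(1-\delta^2)J}\;a\le\|u\|\le6\delta G_1\sqrt{JN}.$$
Thus $(1-\delta)\sqrt{(1-\delta^2)b}\le6\delta G_1\max_{z\in\mathcal C}|z|$, which is false for small $\delta$. ∎

### C. Consequences

The phase of a finite union is the largest phase of its members. Theorems 1 and 2 therefore answer the question.

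**Corollary 1** (Exact condition). *Let $\mathcal S$ be a finite union of conjunctive regions, each with nonempty interior. Some controller robustly stabilizes $\mathcal H_{\rm SRG}(\mathcal S)$ if and only if*
$$\gamma\sin\theta(\mathcal S)<1.$$

**Corollary 2** (Disjunctive classes). *For $\mathcal S=\bigcup_{i=1}^lD(c_i,r_i)$, the following are equivalent:*

1. *One controller robustly stabilizes $\mathcal H_{\rm SRG}(\mathcal S)$.*
2. *For each $i$, some controller robustly stabilizes $\mathcal H_{\rm SRG}(D(c_i,r_i))$.*
3. *$\gamma r_i<|c_i|$ for all $i$.*

The mixed class of [4, Corollary 3] is a special case.

**Corollary 3** (Mixed small gain and passivity). *Let $\alpha_*,\mu_*>0$. Consider all actuators $I+\Delta_0$ with*
$$\mathrm{SRG}(\Delta_0)\subseteq\{z:|z|\le\alpha_*\}\cup\{z:\operatorname{Re}z\ge\mu_*|z|^2\}.$$
*This class can be robustly stabilized if and only if $\gamma<\min\{1/\alpha_*,\,1+2\mu_*\}$.*

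*Proof.* Apply Corollary 2 to $D(1,\alpha_*)$ and $D\big(1+\frac1{2\mu_*},\frac1{2\mu_*}\big)$. ∎

We add three comments.

1. If $B$ has rank one, (3) turns the condition into $\sum_{|\lambda|>1}\ln|\lambda|<-\ln\sin\theta(\mathcal S)$. This has the form of a data-rate theorem [20]. The right side is the mutual information of two jointly Gaussian variables with correlation $\cos\theta$. Lomnitz and Feder [21] obtain the same expression as a rate for randomized communication over individual channels. The result here is deterministic.
2. When $d^u=0$, the proof of Theorem 1 uses only the pairs $(u,\Delta(u))$. The constraints then need not be incremental.
3. Corollary 2 concerns the stability margin. The achievable gain $G$ does depend on the whole region, and we do not claim that (6) minimizes it.

## V. Linear and Incrementally Stabilizing Controllers

The controller (6) is nonlinear, and Theorem 1 does not assert an incremental bound. We now examine whether linearity or incremental stability can be had at the same threshold.

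### A. Disjunctive Case

Let $\mathcal S=\bigcup_{i=1}^lD(c_i,r_i)$, where the disks have a common point and $0\notin\mathcal S$. The complement of $\mathcal S$ in the Riemann sphere is simply connected. Let $\Phi$ map it conformally onto $\mathbb D$ with $\Phi(\infty)=0$, and put
$$\varrho(\mathcal S):=|\Phi(0)|.$$
For one disk we may take $\Phi(z)=r/(z-c)$, so $\varrho=\sin\theta$. Applying the Schwarz lemma to each function $r_i/(\Phi^{-1}-c_i)$ shows that
$$\sin\theta(\mathcal S)<\varrho(\mathcal S)\quad\text{unless }\mathcal S\text{ is a disk.} \tag{17}$$

The design below follows the conformal mapping method of Khargonekar and Tannenbaum [22]. The converse combines Lemma 3 with the classical averaging of time-varying controllers [23].

**Theorem 3.A.** *Let $\mathcal S$ be a disjunctive region whose disks have a common point, with $0\notin\mathcal S$.*

1. *If $\gamma\varrho(\mathcal S)<1$, a linear shift-invariant controller robustly stabilizes $\mathcal H_{\rm SRG}(\mathcal S)$ incrementally.*
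2. *Let $B$ have rank one. Suppose some controller robustly stabilizes $\mathcal H_{\rm SRG}(\mathcal S)$, and that it either is linear (possibly time-varying) or does so incrementally. Then $\gamma\varrho(\mathcal S)<1$.*

*Proof.* The disks share a nonzero real point. After rescaling $u$, we may take it to be $1$. The map $z\mapsto1/(z-1)$ sends the complement of $\mathcal S$ onto
$$\Omega:=\{t\in\mathbb C:|1+(1-c_i)t|>r_i|t|\text{ for all }i\},$$
and sends $\infty,0$ to $0,-1$. For $\varepsilon>0$, define
$$Q_i(u,w):=(r_i+\varepsilon)^2\|u\|^2-\|w+(1-c_i)u\|^2.$$
Since $r_i\ge|1-c_i|$, this form is a positive multiple of $\|u-\tilde c_iw\|^2-\tilde r_i^2\|w\|^2$ for suitable $\tilde c_i\in\mathbb R$ and $\tilde r_i>0$. The set
$$\Omega_\varepsilon:=\bigcap_iD(\tilde c_i,\tilde r_i)=\{t:|1+(1-c_i)t|\ge(r_i+\varepsilon)|t|\text{ for all }i\}$$
is a compact subset of $\Omega$. Every compact subset of $\Omega$ lies in some $\Omega_\varepsilon$.

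*Part 1.* Choose $s$ with $\varrho<s<1/\gamma$, and take $K$ from Lemma 1. By (5), $A+BK$ is Schur stable. Moreover, the causal operator $T:\tilde v\mapsto Kx$ defined by $x_{k+1}=(A+BK)x_k+B\tilde v_k$, $x_0=0$, satisfies $\|T\|\le1/s$.

By symmetry and the definition of $\varrho$, there is a conformal map $f$ of $\{|t|<1/\varrho\}$ onto $\Omega$ with real coefficients, $f(0)=0$ and $f(-1)=-1$. Since $f$ is univalent, the functions
$$\psi(t):=\frac{1+f(t)}{1+t},\qquad\Lambda(t):=\frac{f(t)}{t\,\psi(t)}$$
are analytic there. They satisfy $(1+t-t\Lambda)\psi=1$. We use the controller $u=\Lambda(T)Ky$.

Let all signals now denote differences of two trajectories. Write $O(d)$ for a signal of norm at most $C\|d\|$, and put $w:=v-u$ and $\tilde v:=v-Kx$. Then $Kx=T\tilde v+O(d)$ and $w=(I+T-T\Lambda(T))\tilde v+O(d)$. It follows that
$$\tilde v=\psi(T)w+O(d),\qquad u=f(T)w+O(d).$$

Choose $\varepsilon$ with $f(\{|t|\le1/s\})\subseteq\Omega_\varepsilon$. Von Neumann's inequality gives $\|f(T)-\tilde c_iI\|\le\tilde r_i$. By causality, $Q_i(f(T)w,w)\le0$ also holds with truncated norms. Hence
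$$\|v-c_iu\|_k\ge(r_i+\varepsilon)\|u\|_k-C\|d\|\quad\text{for all }i\text{ and }k.$$
On the other hand, apply (2) to the truncated actuator inputs. For each $k$, this gives an index $i$ with
$$\|v-c_iu\|_k\le r_i\|u\|_k+C\|d\|.$$
Thus $\|u\|\le C\|d\|$. The corresponding bounds on $v$, $w$, $\tilde v$ and $x$ follow in turn.

*Part 2.* Under either hypothesis, an incremental bound $G$ holds for all linear actuators in the class. Put $G_1:=G\|B\|$ and $\varepsilon:=1/(2G_1)$.

*Step 1: Linearization.* With $\Delta=I$, $d^x=Bw$ and no other disturbances, the closed-loop map $w\mapsto(x,u)$ is Lipschitz. A Lipschitz map between separable Hilbert spaces has a bounded linear Gâteaux derivative at some point [24, Theorem 6.42]. Denote such a derivative by $(X,L)$. It is strictly causal in $k$, and $(x,u)=(Xw,Lw)$ satisfies
$$x_{k+1}=Ax_k+B(u_k+w_k). \tag{18}$$

For any linear $\Delta$ in the class, each trajectory of the closed-loop map also solves (1) with that actuator and $d^x=B(u+w-\Delta u)$. Passing to the derivative in the incremental bound gives
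$$\|Lw\|\le G_1\|Lw+w-\Delta Lw\|. \tag{19}$$

*Step 2: Late inputs satisfy every constraint.* Let $S$ denote the shift by one sample. Fix $i$ and a finitely supported $w\ne0$, and put $w^\tau:=S^\tau w$ and $u^\tau:=Lw^\tau$. We claim that $Q_i(u^\tau,w^\tau)\le0$ for all large $\tau$.

Otherwise, infinitely many pairs $(u^\tau,u^\tau+w^\tau)$ generate points $z_\tau\in D(c_i,r_i+\varepsilon)$. Their norms $\|u^\tau\|=\|w\|/|z_\tau-1|$ are bounded away from zero, and are at most $\|L\|\|w\|$. Along a subsequence, $z_\tau\to z$ and $\|u^\tau\|\to a>0$.

Each pair vanishes before time $\tau$ and is square-summable. Given $J$, choose $J$ sufficiently late and widely spaced members of the subsequence, and cut off their tails. Orthonormalizing each truncated pair gives $e_\ell,e'_\ell$ on disjoint windows. We can arrange that the sum $\hat w$ of the chosen inputs satisfies
$$\Big\|L\hat w-a\sum_\ell e_\ell\Big\|\le1,\qquad\Big\|L\hat w+\hat w-a\sum_\ell\big((\operatorname{Re}z)e_\ell+(\operatorname{Im}z)e'_\ell\big)\Big\|\le1.$$
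Pick $z'$ in the interior of $D(c_i,r_i)$ with $|z-z'|<2\varepsilon$, and let $\Delta$ be the actuator given by Lemma 3 for $z'$. Then (19) yields
$$a\sqrt J\le G_1|z-z'|\,a\sqrt J+C,$$
with $C$ independent of $J$. Since $G_1|z-z'|<1$, this fails for large $J$. The claim follows.

*Step 3: Averaging.* Let $(\bar X,\bar L)$ be a weak operator limit of a subsequence of
$$\frac1M\sum_{\tau<M}\big((S^*)^\tau XS^\tau,\ (S^*)^\tau LS^\tau\big).$$
It is bounded, strictly causal and shift-invariant, and it still satisfies (18). The function $Q_i(\cdot,w)$ is convex and continuous, hence weakly lower semicontinuous. Step 2 therefore gives $Q_i(\bar Lw,w)\le0$ for all finitely supported $w$. Equivalently, $\|\bar L-\tilde c_iI\|\le\tilde r_i$.

Let the unit vector $g$ span $\operatorname{ran}B^*$, and write transfer functions in the delay variable $\zeta\in\mathbb D$. The scalar function $t(\zeta):=\langle g,\bar L(\zeta)g\rangle$ is analytic, with $t(0)=0$ and $t(\mathbb D)\subseteq\Omega_\varepsilon$. By (18),
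$$\bar X(\zeta)g=\zeta\,(1+t(\zeta))\,(I-\zeta A)^{-1}Bg.$$
Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|>1$. The single-input pair $(A,Bg)$ is stabilizable, so $(I-\zeta A)^{-1}Bg$ has a pole at $1/\lambda$ whose order is the multiplicity of $\lambda$. Since $\bar X$ is analytic, $1+t$ vanishes there to at least that order.

Let $\phi$ map $\Omega$ conformally onto $\mathbb D$ with $\phi(-1)=0$, so that $|\phi(0)|=\varrho$. The function $\phi\circ t$ has the zeros just found, and its supremum norm is less than one. Divide it by the corresponding Blaschke product and evaluate at zero. With (3), this gives
$$\varrho<\prod_{|\lambda|>1}|\lambda|^{-1}=1/\gamma.\qquad∎$$

**Example 1.** Consider $\dot x=px+v$ with $p>0$, sampled with period $h$. For $0<s<1$, let
$$\mathcal S=D\Big(\frac1{1+s},\frac s{1+s}\Big)\cup D\Big(\frac1{1-s},\frac s{1-s}\Big).$$
The disks touch at $1$, and $\sin\theta(\mathcal S)=s$.

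The set $\Omega$ is the strip $|\operatorname{Re}t+\frac12|<\frac1{2s}$. The function $\tan\big(\frac{\pi s}4(2t+1)\big)$ maps it onto $\mathbb D$ and sends $0,-1$ to $\pm\tan(\pi s/4)$. Hence
$$\varrho(\mathcal S)=\frac{2\tan(\pi s/4)}{1+\tan^2(\pi s/4)}=\sin\frac{\pi s}2.$$
Corollary 2 and Theorem 3.A give the following exact conditions.

| Controllers | Condition | Limit on $ph$ for $s=0.9$ |
|---|---|---|
| All | $ph<-\ln s$ | $0.105$ |
| Linear, or incrementally stabilizing | $ph<-\ln\sin(\pi s/2)$ | $0.0124$ |

As $s\to1$, the ratio of the two limiting sampling periods grows like $8/(\pi^2(1-s))$. Between these limits, the controller (6) achieves a uniform finite gain, while no controller achieves a uniform incremental gain. □

### B. Conjunctive Case

For an intersection of disks there is no such gap, because one disk of the same phase covers the region.

**Theorem 3.B.** *Let $\mathcal C$ be a conjunctive region with nonempty interior. The following are equivalent:*

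1. *Some controller robustly stabilizes $\mathcal H_{\rm SRG}(\mathcal C)$.*
2. *A linear shift-invariant controller does so incrementally.*
3. *$\gamma\sin\theta(\mathcal C)<1$.*

*Proof.* Statement 2 implies statement 1, which implies statement 3 by Theorem 2. Assume statement 3.

In the coordinates $(\xi_1,\xi_2)=(\operatorname{Re}z,|z|^2)$, each disk constraint is affine. The image of $\mathcal C$ is thus the intersection of half-planes with $\{\xi_2\ge\xi_1^2\}$, and is convex. On this image, the convex function $\xi_1^2/\xi_2$ has minimum $\cos^2\theta(\mathcal C)$, attained at some $z_*$.

Put $m:=\operatorname{Re}z_*/|z_*|^2\ne0$. The first-order optimality condition reads
$$2m\operatorname{Re}z-m^2|z|^2\ge\cos^2\theta(\mathcal C)\quad\text{for all }z\in\mathcal C.$$
Equivalently, $|1-mz|\le\sin\theta(\mathcal C)$. Hence $\mathcal C$ lies in a disk with $\varrho=\sin\theta(\mathcal C)$. Applying Theorem 3.A to that disk gives statement 2. ∎

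## VI. Conclusions

Under sampled state feedback, the condition $\gamma\sin\theta<1$ decides the stabilizability of disjunctive actuator uncertainty, of conjunctive uncertainty with interior, and of their finite unions. Joining quadratic constraints by a logical OR costs no stability margin, provided the controller may be nonlinear and only a finite gain is required. For disks with a common point and a rank-one input operator, requiring linearity or an incremental gain replaces $\sin\theta$ by the conformal invariant $\varrho$.

The construction uses undelayed state samples and a free choice of waveform between samples. We have not treated output feedback, measurement delays or a prescribed hold. The exact incremental threshold also remains open for input operators of higher rank and for disks without a common point.
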